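# Q-SOFUL Without Martingales or Optimism: A Short Proof of the Query-Regret Bound via a Geometric Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Q-SOFUL [Hu, 2026], an algorithm for $s^\star$-sparse linear bandits in $\mathbb R^d$ whose rewards are measured by quantum mean estimation. Under a restricted eigenvalue condition with constant $\kappa$, its main guarantee is the high-probability bound

$$R(Q_{\rm total})\le\widetilde{\mathcal O}\Big(\frac{s^\star}{\kappa^2}\sqrt{\log d}\,\log\frac{Q_{\rm total}}{\delta_{\rm tot}}\Big).$$

We give a short, self-contained proof for the same algorithm, tuning and failure probability. It rests on two observations: (i) the weighted measurement errors are dominated by a *geometric series*, so no concentration inequality is needed, and (ii) the action rule is *almost greedy*, so no confidence sets or optimism are needed. After one union bound over the estimation calls, the argument is deterministic. It also avoids a zero-mean property of the errors that the original proof uses but its assumptions do not supply.

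## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an action $x\in\mathbb R^d$ and earns a reward of mean $x^\top\theta^\star$. If $\theta^\star$ is *sparse* and the actions satisfy a restricted eigenvalue (RE) condition, the Lasso estimates $\theta^\star$ well, provided its penalty dominates the noise [Bickel et al., 2009]. This proviso is usually verified by a concentration inequality in each coordinate.

*Quantum mean estimation* (QME) reaches accuracy $\varepsilon$ with about $1/\varepsilon$ queries [Montanaro, 2015]. Wan et al. [2023] used it to obtain polylogarithmic regret for linear bandits. They weight each estimate by $1/\varepsilon^2$ and arrange for the length of an epoch to cancel its reward gap. Hu [2026] adapted this scheme to the Lasso. The proof given there combines a martingale Hoeffding inequality, a union bound over coordinates, a Lasso oracle inequality, and optimism over $\ell_1$ confidence sets.

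This paper reproves Theorem 1 of Hu [2026] keeping only the third of these ingredients, which we derive in full. Our proof:

- **replaces concentration by the triangle inequality.** The weights double, so $\sum_{i\le k}\sqrt{w_i}$ is at most $1+\sqrt2$ times the square root of the total weight. The prescribed penalty therefore dominates the errors even if they all have the same sign.
- **replaces optimism by a greedy comparison.** All we use about the exploration bonus is that it is small. It need not bound the estimation error, and it may be zero.

The first change also closes a gap. Lemma 2 of Hu [2026] treats the QME errors as martingale differences, but the oracle assumption permits an estimator that always errs by $+\varepsilon$.

Several ideas come from earlier work. Wan et al. [2023, Lemma 3] already handle QME errors deterministically, for ridge regression, with a confidence radius that grows with the dimension and the number of epochs. Hikima et al. [2024] pointed out that QME does not guarantee sub-Gaussian errors; see also Liu et al. [2026]. Our Lasso calculation is a compact form of the classical "basic inequality" argument [Bickel et al., 2009; Bühlmann and van de Geer, 2011, Chapter 6]. Bounding greedy regret by the $\ell_1$ error is familiar from Lasso bandits [Oh et al., 2021]. Our contribution is to observe that the schedule of Q-SOFUL makes these elementary tools sufficient, with no loss in the rate.

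Later work on sparse quantum bandits [Hu et al., 2026] analyzes different algorithms, based on group testing. We know of no proof of the Q-SOFUL theorem besides the original.

## 2 Preliminaries and problem setup

The model, algorithm and assumptions are those of Hu [2026]. We write $Q=Q_{\rm total}\ge1$ for the query budget. Logarithms are natural unless a base is shown.

### 2.1 Sparse linear bandits

The action set is $\mathcal A\subseteq[-1,1]^d$, and $x^\star$ maximizes $x^\top\theta^\star$ over $\mathcal A$. The parameter satisfies $\|\theta^\star\|_1\le S_1$, and its support $S$ has at most $s^\star$ elements.

### 2.2 Oracle model

**Assumption 1 (Quantum mean estimation).** *Called with an action $x\in\mathcal A$, an accuracy $\varepsilon$ and a failure probability $\delta$, the QME routine makes at most $C_{\rm QME}\,\varepsilon^{-1}\log(1/\delta)$ queries, where $C_{\rm QME}>0$ is universal. Its output $\hat y$ satisfies $|\hat y-x^\top\theta^\star|\le\varepsilon$ with probability at least $1-\delta$.*

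Each call is a fresh run of the routine, so the guarantee applies conditionally on the past.

### 2.3 Query regret

Epoch $k$ spends $n_k$ queries on one action $\tilde x_k\in\mathcal A$. A new epoch begins as long as fewer than $Q$ queries have been spent. If $K$ epochs are run, the regret is

$$R(Q)=\sum_{k=1}^Kn_k\,\mathrm{Gap}_k,\qquad \mathrm{Gap}_k=(x^\star-\tilde x_k)^\top\theta^\star\in[0,2S_1].$$

We charge the last epoch in full. Truncating or omitting it can only lower the regret.

### 2.4 Failure probabilities

Given $\delta_{\rm tot}\in(0,1)$, epoch $k$ is allotted $\delta_k=6\delta_{\rm tot}/(\pi^2k^2)$. These numbers sum to $\delta_{\rm tot}$.

## 3 The Q-SOFUL algorithm

### 3.1 Epoch schedule

Algorithm 1 of Hu [2026] starts from $W_0=1$ and sets $w_k=\varepsilon_k^{-2}=W_{k-1}$ and $W_k=W_{k-1}+w_k$. Its schedule is therefore

$$w_k=\varepsilon_k^{-2}=2^{k-1},\qquad W_k=2^k,\qquad n_k=\big\lceil C_{\rm QME}\,\varepsilon_k^{-1}\log(1/\delta_k)\big\rceil.$$

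Epoch $k$ calls QME with arguments $(\tilde x_k,\varepsilon_k,\delta_k)$ and receives $\hat y_k$.

### 3.2 Weighted Lasso

After epoch $k$, the algorithm computes

$$\hat\theta_k\in\arg\min_{\theta\in\mathbb R^d}\Big\{\frac1{2W_k}\sum_{i=1}^kw_i(\hat y_i-\tilde x_i^\top\theta)^2+\alpha_k\|\theta\|_1\Big\},\qquad \alpha_k=2\sqrt{\frac{2\log(2d/\delta_k)}{W_k}}.\tag{1}$$

### 3.3 Action selection and smoothing

Fix $0<M\le\gamma<1$ and let $\mathcal A'=(1-\gamma)\mathcal A$. We allow any first base action $x_1\in\mathcal A'$. The later ones are

$$x_{k+1}\in\arg\max_{x\in\mathcal A'}\big\{x^\top\hat\theta_k+\beta_k\|x\|_\infty\big\},\qquad\beta_k=C_{\ell_1}\frac{s^\star}{\kappa^2}\alpha_k.\tag{2}$$

Here $\kappa$ is the constant of Assumption 2 below. Hu [2026] suggests $C_{\ell_1}=24$; we allow any constant $C_{\ell_1}\ge0$.

The played action is $\tilde x_k=x_k+\xi_k$, where $\xi_k$ is a Gaussian vector truncated to $[-M,M]^d$. As in the original algorithm, $\tilde x_k$ is taken to lie in $\mathcal A$. The only property of the perturbation we use is $\|\xi_k\|_\infty\le\gamma$.

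## 4 Performance analysis

The analysis consists of one deterministic lemma and a sum over epochs. The complete proofs are in Appendices A and B.

### 4.1 Assumptions

**Assumption 2 (Restricted eigenvalue).** *There is $\kappa>0$ such that, with probability at least $1-\delta_{\rm RE}$, every epoch $k$ satisfies*

$$\frac1{W_k}\sum_{i=1}^kw_i(\tilde x_i^\top\Delta)^2\ge\kappa^2\|\Delta\|_2^2\qquad\text{whenever }\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1.\tag{3}$$

As in the original theorem, this is a hypothesis, and we do not derive it from the smoothing. It is very restrictive in the first epochs; Remark 2 relaxes it.

### 4.2 Lasso estimation

**Lemma 1 (Deterministic $\ell_1$ error).** *Let $k\ge1$. If $|\hat y_i-\tilde x_i^\top\theta^\star|\le\varepsilon_i$ for all $i\le k$, and (3) holds at epoch $k$, then*

$$\|\hat\theta_k-\theta^\star\|_1\le\frac{4s^\star}{\kappa^2}\,\alpha_k.$$

Within their tolerances, the errors may be chosen by an adversary. The proof is in Appendix A.

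### 4.3 Main regret bound

Define

$$c=\max\{1,3/C_{\rm QME}\},\qquad\bar K=1+2\log_2(cQ),\qquad L=\log\frac{\pi^2\bar K^2}{6\delta_{\rm tot}}.$$

**Theorem 1 (Query regret).** *Under Assumptions 1 and 2, with probability at least $1-\delta_{\rm tot}-\delta_{\rm RE}$,*

$$R(Q)\le\bar K\,(1+C_{\rm QME}L)\,G,\tag{4}$$

*where*

$$G=(2C_{\ell_1}+16)\frac{s^\star}{\kappa^2}\sqrt{2\log(2d)+2L}+2S_1(1+c\gamma Q).$$

*In particular, with the choice $\gamma=\mathcal O(1/Q)$ made in Hu [2026, Appendix C],*

$$R(Q)\le\widetilde{\mathcal O}\Big(\frac{s^\star}{\kappa^2}\sqrt{\log d}\,\log\frac Q{\delta_{\rm tot}}\Big).\tag{5}$$

The notation in (5) treats $S_1$ as a constant and hides a factor of at most order $L^{3/2}$. The original bound hides the same factor, which arises there from the product $n_k\beta_{k-1}$. Appendix C shows that a small $\gamma$ and a dependence on $S_1$ are both unavoidable.

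*Outline.* Rule (2) is greedy up to $\beta_k$, so Lemma 1 gives $\mathrm{Gap}_k\le G\varepsilon_k$. An epoch makes at most $(1+C_{\rm QME}L)/\varepsilon_k$ queries, and there are at most $\bar K$ epochs. Multiplying these three bounds gives (4). Appendix B has the details.

**Remark 1 (Removing the dimension).** Lemma 1 uses the value of $\alpha_k$ only through inequality (6) below, which also holds for $\alpha_k=5/\sqrt{W_k}$. With this penalty, (4) holds with the first term of $G$ replaced by $(5C_{\ell_1}+40)s^\star/\kappa^2$. The factor $\sqrt{\log d}$ thus comes only from the tuning.

**Remark 2 (Early epochs).** Condition (3) fails when $k<|S|$, because some nonzero vector supported on $S$ is then orthogonal to all $k$ actions. It is therefore natural to require (3) only for $k\ge k_0$. Our bound on $\mathrm{Gap}_{k+1}$ uses (3) at epoch $k$ alone. Under the weaker requirement, the same proof gives (4) with the additional term $2S_1\sum_{k\le k_0}n_k$.

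## A Proof of the Lasso error bound

We prove Lemma 1.

**Step 1: A geometric series.** Put

$$t_k=\sum_{i=1}^k\sqrt{w_i/W_k}=\sum_{j=1}^k2^{-j/2}<1+\sqrt2.$$

Then $t_k^2\le2$ for $k\le2$, and $t_k^2<6$ for all $k$. Since $2d/\delta_k>3k^2$, the number $2\log(2d/\delta_k)$ always exceeds $2$, and it exceeds $6$ for $k\ge3$. Hence $t_k^2\le2\log(2d/\delta_k)$, that is,

$$\frac2{W_k}\sum_{i=1}^kw_i\varepsilon_i=\frac{2t_k}{\sqrt{W_k}}\le\alpha_k.\tag{6}$$

**Step 2: Comparing objective values.** Write $\Delta=\hat\theta_k-\theta^\star$, $r=\|\Delta\|_1$, $a=\|\Delta_S\|_1$ and $\eta_i=\hat y_i-\tilde x_i^\top\theta^\star$. Then $|\eta_i\,\tilde x_i^\top\Delta|\le\varepsilon_ir$. Since $\theta^\star$ vanishes off $S$, we also have $\|\theta^\star\|_1-\|\hat\theta_k\|_1\le a-(r-a)$.

The objective in (1) is no larger at $\hat\theta_k$ than at $\theta^\star$. Expanding the squares and applying (6) gives

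$$\frac1{W_k}\sum_{i=1}^kw_i(\tilde x_i^\top\Delta)^2\le\frac2{W_k}\sum_{i=1}^kw_i\eta_i\,\tilde x_i^\top\Delta+2\alpha_k(2a-r)\le\alpha_k(4a-r).$$

The left side is nonnegative, so $r\le4a$, which is the cone condition in (3). We may assume $r>0$, and then $a>0$. By Cauchy–Schwarz, (3) and $(2a-r)^2\ge0$, in that order,

$$\frac{\kappa^2a^2}{s^\star}\le\kappa^2\|\Delta\|_2^2\le\alpha_k(4a-r)\le\frac{4\alpha_ka^2}r.$$

Cancelling $a^2$ gives $r\le4s^\star\alpha_k/\kappa^2$. ∎

## B Proof of the regret bound

We prove Theorem 1. By a union bound, with probability at least $1-\delta_{\rm tot}-\delta_{\rm RE}$, every QME call meets its tolerance and (3) holds at every epoch. Fix such an outcome.

**Step 1: Counting epochs.** If epoch $k\ge2$ is run, then

$$Q>n_{k-1}\ge\frac{C_{\rm QME}\log(\pi^2/6)}{\sqrt2\,\varepsilon_k}\ge\frac{C_{\rm QME}}{3\varepsilon_k}.$$

Together with $\varepsilon_1=1$, this shows that

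$$2^{(k-1)/2}=1/\varepsilon_k\le cQ\qquad(1\le k\le K).\tag{7}$$

Hence $K\le\bar K$, and $\log(1/\delta_k)\le L$ for all $k\le K$.

**Step 2: Bounding the gap.** Let $1\le k<K$ and $x'=(1-\gamma)x^\star\in\mathcal A'$. The bonus in (2) lies in $[0,\beta_k]$, so $(x'-x_{k+1})^\top\hat\theta_k\le\beta_k$. Therefore

$$\begin{aligned}\mathrm{Gap}_{k+1}&=(x'-x_{k+1})^\top\hat\theta_k+(x'-x_{k+1})^\top(\theta^\star-\hat\theta_k)+(\gamma x^\star-\xi_{k+1})^\top\theta^\star\\&\le\beta_k+2\|\hat\theta_k-\theta^\star\|_1+2\gamma S_1\\&\le(C_{\ell_1}+8)\frac{s^\star}{\kappa^2}\alpha_k+2\gamma S_1,\end{aligned}$$

where the last line uses Lemma 1. Here $\alpha_k\le2\varepsilon_{k+1}\sqrt{2\log(2d)+2L}$, and $\gamma\le c\gamma Q\,\varepsilon_{k+1}$ by (7). So $\mathrm{Gap}_{k+1}\le G\varepsilon_{k+1}$. For the first epoch, $\mathrm{Gap}_1\le2S_1\le G\varepsilon_1$.

**Step 3: Summation.** Since $n_k\varepsilon_k\le1+C_{\rm QME}L$,

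$$R(Q)\le G\sum_{k=1}^Kn_k\varepsilon_k\le\bar K(1+C_{\rm QME}L)\,G.$$

This is (4). For (5), we may assume $\theta^\star\ne0$, since otherwise the regret is zero. Testing (3) on a coordinate vector indexed by $S$ gives $\kappa\le1$, so $s^\star/\kappa^2\ge1$. When $\gamma Q$ and $S_1$ are bounded, the first term of $G$ therefore absorbs the second, and

$$R(Q)=\mathcal O\Big(\frac{s^\star}{\kappa^2}\sqrt{\log(2d)}\,\log(2Q)\,L^{3/2}\Big).\qquad∎$$

## C Conventions in the statement

This appendix is not used in the proof. It checks that our reading of the original theorem loses nothing.

**The roles of $\gamma$ and $S_1$.** Hu [2026] chooses $\gamma$ of order $1/Q$ inside the proof rather than in the statement. Such a choice is necessary. Take

$$\mathcal A=[-1,1]\times[-\tfrac1{12},\tfrac1{12}]^{d-1},\qquad\theta^\star=(\pm S_1,0,\dots,0),\qquad\gamma\le\tfrac18,\qquad M=\tfrac\gamma{12}.$$

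All perturbed actions are feasible. Suppose every base action, including the first, maximizes an index of the form (2) with a positive bonus. Its first coordinate is then $\pm(1-\gamma)$. For $\Delta$ in the cone of (3), it follows that

$$|\tilde x_i^\top\Delta|\ge\tfrac34|\Delta_1|-\tfrac3{12}|\Delta_1|=\tfrac12|\Delta_1|\ge\tfrac18\|\Delta\|_2.$$

Since $\sum_{i\le k}w_i\ge W_k/2$, Assumption 2 holds with $\kappa^2=1/128$ and $\delta_{\rm RE}=0$. Yet every query has gap at least $\frac{11}{12}\gamma S_1$, so a fixed $\gamma$ gives linear regret. Moreover, the first action does not depend on $\theta^\star$. For one of the two signs, its gap is at least $S_1$ with probability at least $1/2$.

**The normalization of the weights.** We followed the pseudocode of Hu [2026]. The accompanying text instead uses $W_k=\sum_{i\le k}w_i$ and $w_k=\max\{W_{k-1},1\}$, which gives weights $1,1,2,4,\dots$ and $W_k=2^{k-1}$. In that case

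$$t_k=2^{-(k-1)/2}+\sum_{j=1}^{k-1}2^{-j/2}.$$

Again $t_k^2\le2$ for $k\le2$ and $t_k<1+\sqrt2$ for all $k$, so Lemma 1 is unchanged. The relations $\varepsilon_{k+1}=W_k^{-1/2}$ and $\varepsilon_{k-1}\le\sqrt2\,\varepsilon_k$ also persist. Appendix B therefore applies with $\bar K$ increased by one.
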